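# On the problem of design for local estimation in tomography

Claude

*Autonomous unpublished manuscript*

In stochastic tomography one observes noisy integrals of a function $f$ over $n$ hyperplanes, usually drawn uniformly. Suppose that $f$ is needed only at the points of a compact set $T$, and that the hyperplanes may be chosen freely, even sequentially. For every $T$ we find the minimax pointwise mean-squared error, up to constants which do not depend on $T$. The rate of the uniform design can be improved if and only if every measure on $T$ has singular projections in almost all directions. For sets of finite length, this means that $T$ is purely unrectifiable. When $T$ is a point and the smoothness of $f$ is unknown, adaptation costs a factor $(\log n)^2$ in sample size if the hyperplanes are chosen in advance, and a factor $\log n$ if they are chosen sequentially.

*Keywords:* adaptive methods; minimax risk; optimal design; projections of measures; Radon transform

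## 1. Introduction

Tomography recovers a function on $\mathbb R^d$ from its Radon transform, that is, from its hyperplane integrals; see Natterer (1986). In the model of Korostelev and Tsybakov (1991), $n$ hyperplanes are drawn uniformly and the integrals are observed with error. These authors found the optimal rates on Sobolev classes. Cavalier (2001) selected the bandwidth separately at each point, and attained the pointwise rate up to a logarithm without knowing the smoothness. For later results in related models, see Kerkyacharian *et al.* (2012), Abhishek (2020) and Brenner Miguel and Steck (2023). In all these papers the sampling scheme is given.

Cavalier's estimator is local, but his design is not. At resolution $\delta$, most of the information on $f(x)$ comes from hyperplanes passing within about $\delta$ of $x$, and these form a fraction of order $\delta$ of the sample. If only $f(x)$ is wanted, one should aim the scanner at $x$. With several points of interest the sample must be shared, although one hyperplane may serve many points. This leads to our question: *for which sets of points does aiming improve the rate, and by how much?*

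Design has been studied in tomography for particular estimators or priors. Gies *et al.* (1999) allocate the dose by a square-root rule in order to reduce the variance of filtered backprojection. Biedermann *et al.* (2011) find designs minimizing the integrated risk of Tikhonov and spectral cut-off estimators in indirect regression. Zhu *et al.* (2019) optimize numerically a two-parameter allocation for a circular region of interest, and Burger *et al.* (2021) choose projections sequentially by Bayesian criteria. In direct regression, Castro *et al.* (2005) showed that sequential sampling does not improve global rates on Hölder classes. For local estimation in tomography, we know of no lower bound valid for all designs and all estimators.

The answer depends on the projections of the target set. In Section 2 we introduce a functional which measures their size. Theorem 1 expresses the minimax risk through it, for every compact set. Theorem 2 characterizes the sets for which aiming improves the rate, and Theorem 3 treats Sobolev classes. An aimed design has a bandwidth of its own, so it must also adapt to the smoothness; Theorem 4 gives the cost of this. The theorems are proved in Section 3.

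## 2. Model and results

Let $d\ge2$ and $\mathcal Z=S^{d-1}\times[-1,1]$. We write $ds$ for the uniform probability on $S^{d-1}$, and integrate over $\mathcal Z$ with respect to $ds\,du$. Let $Rf(s,u)$ be the integral of $f$ over the hyperplane $\{y:\langle s,y\rangle=u\}$.

As in Cavalier (2001), $B(L)$ consists of the Borel functions which are bounded by $L$ and vanish outside the unit ball. For $|x|\le1/2$ and $\beta>0$, let $\Sigma_x(\beta)$ be the set of $f\in B(L)$ such that

$$|f(y)-P(y)|\le L|y-x|^\beta,\qquad |y-x|\le 1/2,\tag{1}$$

for some polynomial $P$ of degree less than $\beta$. We observe

$$Y_i=Rf(s_i,u_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{2}$$

where the $\varepsilon_i$ are independent centred Gaussian variables with variance $\sigma^2>0$.

A *design* chooses $(s_i,u_i)\in\mathcal Z$ as a measurable function of the earlier observations and of an auxiliary random variable independent of the errors. It is *non-sequential* if it uses the auxiliary variable only. Let $T$ be a non-empty compact subset of $\{|x|\le1/2\}$. A *procedure* consists of one design together with estimators $f^*(x)$, $x\in T$. We study

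$$\mathcal R_n(T,\beta)=\inf\ \sup_{x\in T}\ \sup_{f\in\Sigma_x(\beta)}\mathrm E_f[(f^*(x)-f(x))^2],\tag{3}$$

where the infimum is over all procedures.

Positive constants $c,C$, and those implied by $\asymp$, may depend on $d$, $\sigma$ and the parameters of the classes. They depend on $T$ only in Theorems 2 and 3, Corollary 1 and their proofs.

Let $\Delta=\{2^{-j}:j\ge1\}$. For a probability measure $\mu$ on $T$, denote by $\mu_s$ its image under $y\mapsto\langle s,y\rangle$. For $\delta\in\Delta$, define

$$p_\delta(s,u)=\frac{\mu_s([u-\delta,u+\delta])}{2\delta},\qquad A_\delta(\mu)=\int_{\mathcal Z}p_\delta^{1/2},\qquad \Phi_T(\delta)=\sup_\mu A_\delta(\mu)^2.\tag{4}$$

Each $p_\delta(s,\cdot)$ is a probability density on $[-1,1]$. Hence $\Phi_T(\delta)$ is large when some measure on $T$ has well spread projections.

We compare $\Phi_T$ with two classical quantities. Let $F_T(\delta)$ be the measure of the set of hyperplanes passing within $\delta$ of $T$; this is the Favard length of the $\delta$-neighbourhood of $T$. Let $\mathrm{Cap}_T(\delta)=1/\min_\mu I_\delta(\mu)$, where

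$$I_\delta(\mu)=\iint\min(1,\delta/|x-y|)\,d\mu(x)\,d\mu(y).$$

The comparison of these two quantities with each other is due to Mattila (1990) and Falconer (2021), whose arguments we follow for (6).

**Lemma 1.** *For $\delta\in\Delta$ we have*

$$2\delta\le\Phi_T(\delta)\le2,\qquad \Phi_T(\delta/2)\le\Phi_T(\delta)\le2\Phi_T(\delta/2),\tag{5}$$

$$c\,\delta\,\mathrm{Cap}_T(\delta)\le\Phi_T(\delta)\le F_T(\delta)\le C\delta\log(1/\delta)\,\mathrm{Cap}_T(\delta).\tag{6}$$

**Proof.** A point mass has $A_\delta^2=2\delta$, and the Cauchy–Schwarz inequality gives $A_\delta^2\le F_T(\delta)\le2$. Almost everywhere, $p_\delta(s,u)$ is the mean of the two values $p_{\delta/2}(s,u\pm\delta/2)$. The square root is concave and subadditive, so $A_{\delta/2}\le A_\delta\le\sqrt2A_{\delta/2}$. This proves (5).

By Hölder's inequality, $1=\int p_\delta\le A_\delta^{2/3}(\int p_\delta^2)^{1/3}$. The directions $s$ with $|\langle s,z\rangle|\le2\delta$ have measure at most $C\min(1,\delta/|z|)$, so $\int p_\delta^2\le CI_\delta(\mu)/\delta$. This gives the first inequality in (6).

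If $\mu$ minimizes $I_\delta$, then $\int\min(1,\delta/|x-y|)\,d\mu(y)\ge I_\delta(\mu)$ for all $x\in T$ (Falconer 2021, Lemma 2.1). For any hyperplane $(s,u)$ within $\delta$ of $T$, it follows that

$$\int\min\big(1,2\delta/|u-\langle s,y\rangle|\big)\,d\mu(y)\ge I_\delta(\mu).$$

Integration over these hyperplanes gives the last inequality. $\square$

For real $m\ge1$, put

$$v^2(\delta)=\Phi_T(\delta)\,\delta^{1-2d},\qquad r_m=r_m(T,\beta)=\min_{\delta\in\Delta}\Big\{\delta^{2\beta}+\frac{v^2(\delta)}m\Big\}.\tag{7}$$

By (5), $v(\delta)\ge1/\delta$ and $4\le v^2(\delta/2)/v^2(\delta)\le2^{2d-1}$. Let $\delta_m$ be the largest $\delta\in\Delta$ with $\delta^{2\beta}\le v^2(\delta)/m$. This inequality then holds for all $\delta\le\delta_m$, and

$$\delta_m^{2\beta}\le r_m\le 2v^2(\delta_m)/m\le C\delta_m^{2\beta}.\tag{8}$$

The first bound follows by considering $\delta\ge\delta_m$ and $\delta\le\delta_m$ in (7). The last follows from the maximality of $\delta_m$, or from (5) if $\delta_m=1/2$.

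We now construct the estimator. Fix an integer $\ell$ larger than all the values of $\beta$ considered. Let $W$ be a smooth radial function supported in the unit ball, with integral 1 and vanishing moments of orders $1,\dots,\ell$. Write $\hat W(r)$ for its Fourier transform at radius $r$, and $\rho_d$ for the area of $S^{d-1}$. Set

$$K(u)=\rho_d(2\pi)^{-d}\int_0^\infty r^{d-1}\hat W(r)\cos(ur)\,dr,\qquad K_\delta(u)=\delta^{-d}K(u/\delta).$$

This is a smooth version of Cavalier's filter. Fourier inversion gives $\int K(\langle s,y\rangle)\,ds=W(y)$, and two integrations by parts give $|K(u)|\le C(1+|u|)^{-2}$. From $m$ independent hyperplanes with a positive density $w$ on $\mathcal Z$, we form

$$\bar f_\delta(x)=\frac1m\sum_{i=1}^m\frac{K_\delta(\langle s_i,x\rangle-u_i)}{w(s_i,u_i)}\,Y_i.\tag{9}$$

Its expectation is $f_\delta(x)=\int W(y)f(x-\delta y)\,dy$.

**Lemma 2.** *For every $\delta\in\Delta$ there is a density $w=w_\delta$, depending only on $T$ and $\delta$, such that for all $x\in T$ and $f\in\Sigma_x(\beta)$,*

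$$|f_\delta(x)-f(x)|\le C_1\delta^\beta,\qquad \mathrm{var}_f\,\bar f_\delta(x)\le C_1^2v^2(\delta)/m.$$

*The second bound holds for all $f\in B(L)$, and $C_1$ depends only on $d,L,\sigma$ and $W$.*

**Proof.** The first bound follows from (1) and the moment conditions. For the second, put

$$\kappa(t)=\Big(1+\frac{|t|}\delta\Big)^{-4},\qquad q_\mu(s,u)=\int\kappa(u-\langle s,y\rangle)\,d\mu(y),\qquad G(\mu)=\int_{\mathcal Z}q_\mu^{1/2}.\tag{10}$$

Dividing the line into intervals of length $2\delta$, we find

$$\frac\delta8\,p_\delta(s,u)\le q_\mu(s,u)\le2\delta\sum_{j\in\mathbb Z}(1+|j|)^{-4}p_\delta(s,u+2j\delta).$$

By subadditivity of the square root, $G(\mu)\asymp\delta^{1/2}A_\delta(\mu)$. Since $G$ is weakly continuous, it has a maximizer $\mu$, and

$$G(\mu)^2\asymp\delta\,\Phi_T(\delta).\tag{11}$$

The function $q_\mu$ is bounded away from zero on $\mathcal Z$. We may therefore differentiate $G$ along the segment from $\mu$ to the point mass at $x\in T$. The derivative at $\mu$ is non-positive, which means that

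$$\int_{\mathcal Z}\kappa(u-\langle s,x\rangle)\,q_\mu(s,u)^{-1/2}\,ds\,du\le G(\mu).$$

Take $w_\delta=q_\mu^{1/2}/G(\mu)$. As $Rf$ is bounded and $K_\delta^2\le C\delta^{-2d}\kappa$, the variance is at most $C\delta^{-2d}G(\mu)^2/m$. Now apply (11). $\square$

Thus the design is a square-root rule for a least favourable measure on $T$, and the variational step is that of Kiefer and Wolfowitz (1960). Our main result is that no other procedure does better.

**Theorem 1.** *For every $\beta>0$, uniformly in $T$ and $n\ge1$,*

$$\mathcal R_n(T,\beta)\asymp r_n(T,\beta)\asymp\Big(\frac{\Phi_T(\delta_n)}n\Big)^{2\beta/(2\beta+2d-1)}.$$

*This order is attained by (9) with $\delta=\delta_n$ and $w=w_{\delta_n}$.*

The uniform design $w=1/2$ gives the usual rate $n^{-2\beta/(2\beta+2d-1)}$. Aiming is therefore worth a factor $1/\Phi_T(\delta_n)$ in sample size, and sequential choice adds at most a constant factor. For a single point, $\Phi_T(\delta)=2\delta$ and the rate is $n^{-\beta/(\beta+d-1)}$.

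The difficulty lies in the lower bound. A design may favour different directions at different points, and the usual radial bump is detected as soon as some directions are well sampled. We use instead a superposition of plane waves, weighted towards the directions in which a point shares its hyperplanes with few other points of $T$.

Call $T$ *thin* if, for every probability measure $\mu$ on $T$, the measure $\mu_s$ is singular with respect to Lebesgue measure for almost every $s$.

**Theorem 2.** *If $T$ is thin, then $\mathcal R_n(T,\beta)=o(n^{-2\beta/(2\beta+2d-1)})$. Otherwise $\mathcal R_n(T,\beta)\asymp n^{-2\beta/(2\beta+2d-1)}$, and the uniform design has the optimal rate.*

In the following examples, length means one-dimensional Hausdorff measure. A set is *purely unrectifiable* if it meets every $C^1$ arc in zero length. It is *$\alpha$-regular* if it carries a probability measure giving mass of order $r^\alpha$ to every ball of radius $r\le1$ centred on the set.

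**Corollary 1.**

*(a) If $T$ is $\alpha$-regular with $0\le\alpha<1$, then*

$$\mathcal R_n(T,\beta)\asymp n^{-2\beta/(2\beta+2d-2+\alpha)}.\tag{12}$$

*For any $T$ whose projections on almost all lines have box dimension $\alpha\in[0,1]$, (12) holds up to a factor $n^{o(1)}$.*

*(b) A set of Hausdorff dimension greater than 1 is not thin.*

*(c) A set of finite length is thin if and only if it is purely unrectifiable.*

*(d) There is a thin compact set which is met by a set of hyperplanes of positive measure.*

For instance, aiming does not improve the rate for a segment, however short, but it does for the four-corner Cantor set, which also has positive length. Neither of the classical quantities in (6) can replace $\Phi_T$ in Theorem 1. For a segment, $\delta\,\mathrm{Cap}_T(\delta)$ tends to zero and $\Phi_T(\delta)$ does not. For the set in (d), $\Phi_T(\delta)$ tends to zero and $F_T(\delta)$ does not.

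Next let $H(\gamma,M)$ be the Sobolev class of continuous functions supported in the unit ball with $\int(1+|\omega|^2)^\gamma|\hat f(\omega)|^2d\omega\le M$. For $\gamma=\beta+d/2$, the rate $n^{-(2\gamma-d)/(2\gamma+d-1)}$ of Korostelev and Tsybakov is $n^{-2\beta/(2\beta+2d-1)}$.

**Theorem 3.** *Replace $\Sigma_x(\beta)$ in (3) by $H(\beta+d/2,M)\cap B(L)$. Then Theorem 2 remains true, and so does (12) for $\alpha$-regular sets with $\alpha<1$.*

Finally, suppose that $\beta$ is only known to lie in $[\beta_0,\beta_1]$, where $0<\beta_0<\beta_1$. For a procedure and for $\nu\in\{1,2\}$, write

$$\Lambda_n(\nu)=\sup_{\beta\in[\beta_0,\beta_1]}\ \sup_{x\in T}\ \sup_{f\in\Sigma_x(\beta)}\frac{\mathrm E_f[(f^*(x)-f(x))^2]}{r_{n/(\log n)^\nu}(T,\beta)}.$$

**Theorem 4.** *The following hold for all large $n$.*

*(i) For every $T$, some non-sequential procedure has $\Lambda_n(2)\le C$.*

*(ii) If $T$ is a point, every non-sequential procedure has $\Lambda_n(2)\ge c$.*

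*(iii) If $T$ is a point, some sequential procedure has $\Lambda_n(1)\le C$, and every procedure has $\Lambda_n(1)\ge c$.*

One logarithm is the familiar cost found by Lepskii (1990) and Brown and Low (1996). The other belongs to the design. A hyperplane is useful at only a bounded number of resolutions, so a design fixed in advance has to be divided among about $\log n$ of them. Sequential choice, which does not change the rate when $\beta$ is known, removes exactly this factor. We have not determined the exact cost of adaptation for general $T$.

## 3. Proofs

We begin with the functions used for the lower bounds. Fix $\delta\in\Delta$. Let $\chi$ be smooth and supported in $\{|y|\le1/2\}$, with $\chi(0)=1$. Let $\varphi(t)=\int\lambda(r)\cos(rt)\,dr$, where $\lambda$ is smooth, is supported in $[1,2]$ and has integral 1. Then $\varphi$ is a Schwartz function with $\varphi(0)=1$. For $s,\theta\in S^{d-1}$, put

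$$h_\theta(y)=\chi(y)\,\varphi(\langle\theta,y\rangle/\delta),\qquad\varrho=\varrho(s,\theta)=\min(|s-\theta|,|s+\theta|).$$

**Lemma 3.** *For all $s,\theta\in S^{d-1}$ and $u\in\mathbb R$,*

$$|Rh_\theta(s,u)|\le C\kappa(u)(1+\varrho/\delta)^{-d-2}.$$

**Proof of Lemma 3.** We may assume that $|u|\le1/2$, since otherwise the left-hand side vanishes. Write $\theta=\langle\theta,s\rangle s+\theta'$, and note that $\varrho\le\sqrt2|\theta'|$. We have

$$Rh_\theta(s,u)=\int_{s^\perp}\chi(us+z)\,\varphi\Big(\frac{\langle\theta,s\rangle u+\langle\theta',z\rangle}\delta\Big)\,dz.$$

Insert the definition of $\varphi$. The integral in $z$ is then bounded by the modulus of the Fourier transform of $z\mapsto\chi(us+z)$ at $\pm r\theta'/\delta$, where $r\in[1,2]$. The derivatives of this function are bounded uniformly in $s$ and $u$. Hence $|Rh_\theta(s,u)|\le C(1+|\theta'|/\delta)^{-d-6}$, which suffices if $|u|\le2|\theta'|$.

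If $|u|>2|\theta'|$, then $|\theta'|<1/4$ and $|\langle\theta,s\rangle|>3/4$. Since $|z|\le1/2$ on the support of the integrand, the argument of $\varphi$ has modulus at least $|u|/(2\delta)$. Hence $|Rh_\theta(s,u)|\le C(1+|u|/\delta)^{-d-6}$, which suffices in this case. $\square$

For a probability measure $\mu$ on $T$ and for $x\in T$, write

$$Q_x(\theta)=q_\mu(\theta,\langle\theta,x\rangle)=\int\kappa(\langle\theta,x-y\rangle)\,d\mu(y).$$

**Lemma 4.** *Let $a_x(\theta)$ be jointly measurable with $0\le a_x(\theta)\le Q_x(\theta)^{-1/2}$, and let*

$$g_x(y)=\int_{S^{d-1}}a_x(\theta)\,h_\theta(y-x)\,d\theta.\tag{13}$$

*Then, for every $(s,u)\in\mathcal Z$,*

$$\int\big(Rg_x(s,u)\big)^2\,d\mu(x)\le C\delta^{2d-2}.$$

**Proof of Lemma 4.** The function $\kappa$ is even and satisfies $\kappa(t+t')\ge\kappa(t)\kappa(t')$. For $x,y\in T$,

$$\pm\langle\theta,x-y\rangle=\langle\pm\theta-s,x-y\rangle+(\langle s,x\rangle-u)+(u-\langle s,y\rangle).$$

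For one choice of sign, the first term on the right has modulus at most $\varrho$. Therefore

$$Q_x(\theta)\ge\kappa(\varrho)\,\kappa(u-\langle s,x\rangle)\,q_\mu(s,u).$$

Combining this with Lemma 3, we get

$$|Rg_x(s,u)|\le C\Big(\frac{\kappa(u-\langle s,x\rangle)}{q_\mu(s,u)}\Big)^{1/2}\int_{S^{d-1}}(1+\varrho/\delta)^{-d}\,d\theta.$$

The last integral is at most $C\delta^{d-1}$. By (10), the ratio in parentheses has integral 1 with respect to $d\mu(x)$. $\square$

We shall also use two standard facts.

First, let $g$ be supported in the unit ball, with derivatives of each order $j\le\ell$ bounded by $C\delta^{-j}$. Then $a\delta^\beta g\in\Sigma_x(\beta)$ for all sufficiently small constants $a>0$. Indeed, for $j=\lceil\beta\rceil$, the Taylor polynomial of degree $j-1$ at $x$ leaves a remainder of at most

$$C\min\{(|y-x|/\delta)^{j-1},(|y-x|/\delta)^j\}\le C(|y-x|/\delta)^\beta.$$

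Second, for any design, the chain rule gives the Kullback–Leibler divergence

$$\mathcal K(\mathrm P_f,\mathrm P_{f'})=\frac1{2\sigma^2}\,\mathrm E_f\sum_{i=1}^n\big(R(f-f')(s_i,u_i)\big)^2.\tag{14}$$

If $\mathcal K(\mathrm P_0,\mathrm P_f)\le1/2$, then by Pinsker's inequality the two error probabilities of any test have sum at least $1/2$. Any estimator at $x$ then has risk at least $f(x)^2/16$ under $0$ or under $f$.

**Proof of Theorem 1.** The upper bound follows from Lemma 2 and (8). The second equivalence also follows from (8), which gives $\delta_n^{2\beta+2d-1}\asymp\Phi_T(\delta_n)/n$.

For the lower bound, take $\delta=\delta_n$. Let $\mu$ maximize $G$, and take $a_x=Q_x^{-1/2}$ in (13). Then $g_x(x)=\int a_x(\theta)\,d\theta\ge1$. Moreover, $g_x$ is supported in the unit ball, and its derivatives of order $j\le\ell$ are bounded by $Cg_x(x)\delta^{-j}$.

The inequality $\kappa(t+t')\ge\kappa(t)\kappa(t')$ gives $q_\mu(s,u)\ge\kappa(u-\langle s,x\rangle)Q_x(s)$. Since $\int_{\mathbb R}\kappa^{1/2}=2\delta$,

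$$G(\mu)=\int\!\!\int_{\mathcal Z}\frac{\kappa(u-\langle s,x\rangle)}{q_\mu(s,u)^{1/2}}\,ds\,du\,d\mu(x)\le2\delta\int g_x(x)\,d\mu(x).$$

By (11) and the Cauchy–Schwarz inequality,

$$\int g_x(x)^2\,d\mu(x)\ge c\,\Phi_T(\delta)/\delta=c\,\delta^{2d-2}v^2(\delta).\tag{15}$$

Now fix any procedure. Let $\xi$ be the average over $i$ of the laws of $(s_i,u_i)$ under $\mathrm P_0$. Integrating the bound of Lemma 4 with respect to $\xi$ and using (15), we obtain

$$\int\Big(\int(Rg_x)^2\,d\xi\Big)d\mu(x)\le\frac C{v^2(\delta)}\int g_x(x)^2\,d\mu(x).$$

Hence some $x\in T$ satisfies $\int(Rg_x)^2d\xi\le Cg_x(x)^2/v^2(\delta)$. For this $x$, put $f=a\delta^\beta g_x/g_x(x)$. If the constant $a$ is small enough, then $f\in\Sigma_x(\beta)$ and, by (14) and the definition of $\delta_n$,

$$\mathcal K(\mathrm P_0,\mathrm P_f)\le Ca^2n\delta^{2\beta}/v^2(\delta)\le Ca^2\le1/2.$$

The maximal risk is therefore at least $a^2\delta_n^{2\beta}/16\ge c\,r_n$. $\square$

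**Proof of Theorem 2.** By (5), $\Phi_T(\delta)$ decreases to a limit $\Phi_T(0)$ as $\delta\to0$ in $\Delta$, and $\delta_n\to0$. In view of Theorem 1, we have to show that $\Phi_T(0)=0$ if and only if $T$ is thin.

Fix $\mu$ and $s$. By Lebesgue's differentiation theorem, $p_\delta(s,\cdot)$ converges almost everywhere to the density $\mu_s'$ of the absolutely continuous part of $\mu_s$. The functions $p_\delta(s,\cdot)^{1/2}$ have norm 1 in $L_2[-1,1]$, so they are uniformly integrable. By bounded convergence in $s$,

$$A_\delta(\mu)\to A_0(\mu)=\int_{\mathcal Z}\mu_s'(u)^{1/2}\,ds\,du,$$

and the proof of Lemma 1 shows that this limit is decreasing. The set $T$ is thin exactly when $A_0(\mu)=0$ for all $\mu$.

Clearly $A_0(\mu)^2\le\Phi_T(0)$ for every $\mu$. Conversely, the intervals in (4) are closed, so $A_\delta$ is weakly upper semicontinuous by Fatou's lemma. The sets $\{\mu:A_\delta(\mu)^2\ge\Phi_T(0)\}$, $\delta\in\Delta$, are thus non-empty, compact and nested. A measure in their intersection has $A_0(\mu)^2\ge\Phi_T(0)$. Hence $\Phi_T(0)=\max_\mu A_0(\mu)^2$, and the theorem follows. $\square$

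**Proof of Corollary 1.** (a) For the measure in the definition of regularity,

$$I_\delta(\mu)\le C\sum_{j\ge0}2^{-j}(2^j\delta)^\alpha\le C\delta^\alpha.$$

Also, $T$ is covered by $C\delta^{-\alpha}$ balls of radius $\delta$, so $F_T(\delta)\le C\delta^{1-\alpha}$. By (6), $\Phi_T(\delta)\asymp\delta^{1-\alpha}$, and Theorem 1 gives (12).

For general $T$, the upper and lower limits of $\log\mathrm{Cap}_T(\delta)/\log(1/\delta)$ equal the upper and lower box dimensions of almost every projection on a line (Falconer 2021, Theorem 1.1). Under our assumption, (6) therefore gives $\Phi_T(\delta)=\delta^{1-\alpha+o(1)}$.

(b) By Frostman's lemma (Mattila 1995, Chapter 8), $T$ carries a probability measure with $\iint|x-y|^{-1}d\mu\,d\mu<\infty$. Then $I_\delta(\mu)\le C\delta$, and $\Phi_T(0)>0$ by (6).

(c) The Besicovitch–Federer theorem (Mattila 1995, Theorem 18.1) states that a purely unrectifiable Borel set of finite length has null projections on almost all lines. Such a set is thin.

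Otherwise, let $\mu$ be normalized length on the intersection of $T$ with a suitable $C^1$ arc. By Fubini's theorem, for almost every $s$ the tangent is orthogonal to $s$ only on a $\mu$-null set. Near any other point of the arc, the projection is a diffeomorphism onto an interval. Hence $\mu_s$ is absolutely continuous.

(d) We apply point–hyperplane duality to a Nikodym set. Falconer (1986) constructed a null set $N\subset\mathbb R^d$ such that almost every $z\in\mathbb R^d$ lies on a hyperplane $V_z$ with $V_z\setminus\{z\}\subset N$; see also Mattila (2015, Chapter 11). After enlarging and translating $N$, we may assume that it is Borel and that $0\notin N$. Define the Borel set

$$X=\{y\ne0:\ s/\langle s,y\rangle\in N\text{ for almost every }s\}.$$

In polar coordinates one sees that $N_s=\{u\neq0:s/u\in N\}$ is null for almost every $s$. If $\mu$ is a probability measure on $X$, Fubini's theorem gives $\int\mu_s(N_s)\,ds=1$. So $\mu_s$ is singular for almost every $s$.

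For $z\ne0$, the hyperplane $V_z$ misses the origin, so that $V_z=\{z':\langle y,z'\rangle=1\}$ for some $y\ne0$. For almost every $s$, the point $s/\langle s,y\rangle$ lies in $V_z\setminus\{z\}$. Thus $y\in X$ and $\langle y,z\rangle=1$.

By the Jankov–von Neumann selection theorem (Kechris 1995, Theorem 18.1), there is a Lebesgue measurable map $z\mapsto y(z)\in X$, defined almost everywhere, with $\langle y(z),z\rangle=1$. By Lusin's theorem, it is continuous on a compact set $D$ of positive measure. The compact set $y(D)\subset X$ meets every hyperplane $(s,u)$ with $s/u\in D$, and these have positive measure. A dilation places this set in $\{|x|\le1/2\}$ and preserves both properties. $\square$

**Proof of Theorem 3.** We have $|1-\hat W(r)|\le C\min(1,r^{\ell})$. For $f\in H(\beta+d/2,M)$, Fourier inversion and the Cauchy–Schwarz inequality give

$$|f_\delta(x)-f(x)|^2\le C\int|\omega|^{-2\beta-d}\,|1-\hat W(\delta|\omega|)|^2\,d\omega\le C\delta^{2\beta}.$$

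By Lemma 2 the minimax risk is at most $Cr_n$, which gives all the upper bounds.

For the lower bounds, put $\alpha=1$ if $T$ is not thin. We claim that in both cases there are a measure $\mu$ and constants $c_0,C_0$ such that, for all $\delta\in\Delta$,

$$\iint \mathbf 1\{Q_x(\theta)\le C_0\delta^\alpha\}\,d\theta\,d\mu(x)\ge c_0.\tag{16}$$

For a regular set, $\iint Q_x(\theta)\,d\theta\,d\mu(x)\le CI_\delta(\mu)\le C\delta^\alpha$, and Markov's inequality applies. If $T$ is not thin, take $\mu$ with $A_0(\mu)>0$. We have

$$q_\mu(\theta,t)\le C\delta\,\sup_{r>0}r^{-1}\mu_\theta([t-r,t+r]).$$

The supremum is finite for Lebesgue-almost every $t$. It is therefore bounded on a set of positive measure for $d\mu_\theta(t)\,d\theta$, and (16) follows.

Let $a_x(\theta)$ be the indicator in (16), and define $g_x$ by (13). Then $0\le g_x(x)\le1$ and $\int g_x(x)\,d\mu(x)\ge c_0$, so $g_x(x)\ge c_0/2$ on a set of $\mu$-measure at least $c_0/2$. Lemma 4 applies to $(C_0\delta^\alpha)^{-1/2}a_x$. With $\xi$ as in the proof of Theorem 1, we can thus find $x\in T$ such that

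$$g_x(x)\ge c_0/2,\qquad\int(Rg_x)^2\,d\xi\le C\delta^{2d-2+\alpha}.$$

In polar coordinates, the function $y\mapsto\int a_x(\theta)\varphi(\langle\theta,y\rangle/\delta)\,d\theta$ is seen to have a Fourier transform bounded by $C\delta^d$ and supported in $\{|\omega|\le2/\delta\}$. Its Sobolev norm of order $\beta+d/2$ is therefore at most $C\delta^{-\beta}$. Multiplication by $\chi$ is bounded in this norm. Hence $f=a\delta^\beta g_x$ belongs to $H(\beta+d/2,M)\cap B(L)$ for a small constant $a$.

Choose $\delta\asymp n^{-1/(2\beta+2d-2+\alpha)}$. Then $\mathcal K(\mathrm P_0,\mathrm P_f)\le Ca^2\le1/2$ for $a$ small enough, and the maximal risk is at least $c\delta^{2\beta}$. $\square$

**Proof of Theorem 4.** Put $J=\lceil\log_2n\rceil$ and $k=16J$. For an integer $m\le n$ specified below, let

$$\tau(\delta)=(2+2^{\beta_1})\,C_1v(\delta)/\sqrt m.$$

This threshold does not depend on $\beta$, and $\tau(2\delta)\le\tau(\delta)/2$. Since $v(\delta)\ge1/\delta$, we have $\delta_m\ge2^{-J}$ and $r_m\ge1/n$. By (8), $\tau^2(\delta_m)\le Cr_m$. By (7), changing $m$ by a bounded factor changes $r_m$ by a bounded factor.

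Both final estimators are truncated to $[-L,L]$. This does not increase their error, and an event of probability at most $1/n$ then contributes at most $Cr_m$ to the risk.

*Step 1: the non-sequential upper bound.* We combine medians of means (Nemirovsky and Yudin 1983) with the rule of Lepskii (1990). Let $m=\lfloor n/(kJ)\rfloor$. For each $\delta\in\{2^{-1},\dots,2^{-J}\}$, compute $k$ independent copies of (9) with density $w_\delta$, and let $\tilde f_\delta(x)$ be a median of them. Let $\bar\delta(x)$ be the largest $\delta$ in this grid such that

$$|\tilde f_\delta(x)-\tilde f_\eta(x)|\le2\tau(\eta)\quad\text{for all }\eta\le\delta\text{ in the grid}.$$

The estimator is $\tilde f_{\bar\delta(x)}(x)$.

By the inequalities of Chebyshev and Hoeffding, outside an event of probability at most $Je^{-k/8}\le1/n$ we have $|\tilde f_\delta(x)-f_\delta(x)|\le2C_1v(\delta)/\sqrt m$ on the whole grid. Then $|\tilde f_\eta(x)-f(x)|\le\tau(\eta)$ for all $\eta\le\delta_m$. Hence $\bar\delta(x)\ge\delta_m$, and the error is at most $3\tau(\delta_m)$. As $m\asymp n/(\log n)^2$, this proves (i).

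*Step 2: the sequential upper bound.* We move through the bandwidths by repeated tests, in the spirit of the noisy search of Feige *et al.* (1994). Let $T=\{x\}$ and $m=\lfloor n/(2k+1)\rfloor$. Start at $\delta=2^{-J}$.

In each round, use $m$ new hyperplanes from $w_\delta$ and $m$ from $w_{2\delta}$ to compute $U=\bar f_{2\delta}(x)-\bar f_\delta(x)$. Score $+1$ if $|U|\le3\tau(\delta)$, and $-1$ otherwise. When the sum of the scores at the current bandwidth reaches $+1$, double the bandwidth. Stop after $k$ rounds or on reaching $1/2$, and call the last bandwidth $\bar\delta$. The estimator is $\bar f_{\bar\delta}(x)$, computed from $m$ new hyperplanes with density $w_{\bar\delta}$.

At bandwidth $\delta$, the statistic $U$ has mean $b_\delta=f_{2\delta}(x)-f_\delta(x)$ and variance at most $\tau^2(\delta)$. If $\delta<\delta_m$, then $|b_\delta|\le\tau(\delta)$, so the score is $+1$ with conditional probability at least $3/4$.

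On the event $\{\bar\delta<\delta_m\}$, all $k$ rounds are of this kind and the total score is less than $J$. Replace by $+1$ the scores of all rounds, played or not, which come after $\delta_m$ is reached. The Hoeffding–Azuma inequality for the resulting $k$ scores gives

$$\mathrm P_f(\bar\delta<\delta_m)\le\exp\big(-(k/2-J)^2/(2k)\big)\le1/n.$$

Next suppose that $|b_\delta|\ge6\tau(\delta)$. By Chebyshev's inequality, a score at $\delta$ equals $+1$ with probability $p\le4\tau^2(\delta)/b_\delta^2\le1/9$. A random walk with such steps ever reaches $+1$ with probability $p/(1-p)$. Thus, whatever the value of $b_\delta$,

$$b_\delta^2\,\mathrm P_f(\bar\delta>\delta)\le36\,\tau^2(\delta).$$

On $\{\bar\delta\ge\delta_m\}$, the conditional variance of the final estimate is at most $\tau^2(\delta_m)$. Its conditional bias is bounded by

$$\tau(\delta_m)+\sum_{\delta\in\Delta,\ \delta_m\le\delta\le1/4}|b_\delta|\,\mathbf 1\{\bar\delta>\delta\}.$$

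By Minkowski's inequality, this variable has $L_2$ norm at most $13\tau(\delta_m)$. The risk is therefore at most $Cr_m$, where $m\asymp n/\log n$.

*Step 3: the lower bounds.* Let $T=\{x\}$ and $m=n/(\log n)^\nu$, where $\nu=2$ for (ii) and $\nu=1$ for (iii). Uniformly in $\beta\in[\beta_0,\beta_1]$, we have $r_m\asymp m^{-e(\beta)}$ with $e(\beta)=\beta/(\beta+d-1)$.

Choose a smooth radial function $g$, supported in the unit ball, with $g(0)=1$ and with integral zero over the hyperplanes through the origin. Then $Rg(s,u)=\zeta(u)$, where $\zeta$ is smooth, is supported in $[-1,1]$ and vanishes at 0. Since $|\zeta(u)|\le C|u|$,

$$\sum_{\delta\in\Delta}\zeta^2(u/\delta)\le C,\qquad u\in\mathbb R.\tag{17}$$

Let $\beta'=(\beta_0+\beta_1)/2$. Define $\beta(\delta)$ by $\delta^{2\beta(\delta)+2d-2}=1/m$, and let $\Delta'$ be the set of $\delta\in\Delta$ with $\beta(\delta)\in[\beta_0,\beta']$. For large $n$, this set has at least $c\log n$ elements. For $\delta\in\Delta'$ and a small constant $a$, the function

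$$f^{(\delta)}(y)=a\,\delta^{\beta(\delta)}g((y-x)/\delta)$$

belongs to $\Sigma_x(\beta(\delta))$, and

$$\big(Rf^{(\delta)}(s,u)\big)^2=\frac{a^2}m\,\zeta^2\Big(\frac{u-\langle s,x\rangle}\delta\Big).$$

We claim that one of these functions, say $f$, satisfies

$$\mathcal K(\mathrm P_f,\mathrm P_0)\le C_2a^2\log n.\tag{18}$$

If $\nu=1$, this holds for each of them by (14). If $\nu=2$, the design is non-sequential, so the law of the hyperplanes does not depend on $f$. By (14) and (17), the divergences then have sum at most $Ca^2(\log n)^2$ over $\Delta'$, and the smallest satisfies (18).

We conclude as in Lepskii (1990). Put $b=e(\beta_1)-e(\beta')>0$, and fix $a$ so small that $C_2a^2\le b/4$. Let $\Omega=\{f^*(x)\ge f(x)/2\}$. We have $f(x)^2=a^2m^{-e(\beta(\delta))}$ and $0\in\Sigma_x(\beta_1)$, so Markov's inequality gives

$$\mathrm P_f(\Omega^c)\le C_3a^{-2}\Lambda_n(\nu),\qquad\mathrm P_0(\Omega)\le C_3a^{-2}\Lambda_n(\nu)\,m^{-b}.$$

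If $\Lambda_n(\nu)\le a^2/(2C_3)$, the data processing inequality yields

$$\mathcal K(\mathrm P_f,\mathrm P_0)\ge\mathrm P_f(\Omega)\log\frac1{\mathrm P_0(\Omega)}-\log2\ge\frac b2\log m-\log2.$$

For large $n$ this contradicts (18). This proves (ii) and the second part of (iii). $\square$
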